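# A Short Proof of the Convergence Rate of Double/Debiased Machine Learning with Regression Calibration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exposure to air pollution constituents is usually measured with error, and an external validation study can be used to correct the resulting bias. Xu et al. (2024) combined regression calibration with double/debiased machine learning (DML) for this purpose. They showed that their estimator converges at the rate $N^{-1/2}+\delta_n$, where $N$ is the size of the main study and $\delta_n$ bounds the errors of the nuisance estimators. This paper proves their theorem from one first-moment inequality. The sample score is an affine function of the parameter, and the inequality shows that it changes sign across a short interval around the true value. Existence, consistency, and the rate follow together, with no separate analysis of the denominator of the estimator. The proof also gives a finite sample bound and removes three fourth-moment conditions and the condition on the ratio of the sample sizes. An example shows that the rate cannot be improved under the original assumptions.

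**KEYWORDS:** Cross-fitting; Estimating equations; Finite sample bound; Measurement error; Regression calibration

## 1. Introduction

Epidemiologic studies of fine particulate matter seldom observe personal exposure. They rely on monitor readings of several correlated constituents, so the exposure of interest and its confounders are mismeasured together. In a main study (MS)/external validation study (EVS) design, regression calibration learns the conditional mean of the true exposures in the EVS and substitutes it for them in the MS (Carroll et al., 2006; Rosner, Spiegelman and Willett, 1990). Xu et al. (2024) applied the DML method of Chernozhukov et al. (2018) to these calibrated exposures. Their main theoretical result, Theorem 1, states that the resulting estimator has error $O_P(N^{-1/2}+\delta_n)$. Related DML methods address other measurement designs, including repeated measurements (Kim and Song, 2026) and factor scores (Song and Hong, 2026).

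Two kinds of argument are commonly used for cross-fitted estimators. The first expands the estimator. It establishes convergence of the estimated slope of the score, inverts that slope, and separates the score into an oracle term, an empirical process term, and a bias term (Chernozhukov et al., 2018). Chernozhukov, Newey and Singh (2023) and Kennedy (2022) give streamlined accounts of this separation. However, it is designed to show that nuisance estimation has only a second-order effect, whereas calibration error has a first-order effect. The second kind of argument applies the conditional Markov inequality to the score at a fixed parameter value, and then passes to uniform convergence of an objective function (Chernozhukov et al., 2022; Escanciano and Gazzei, 2026, Proposition 16). However, it delivers consistency without a rate.

For a scalar parameter there is also an older device: a zero of a monotone estimating function can be located from the signs of the function at two points (Huber, 1964; van der Vaart, 1998, Lemma 5.10). Catoni (2012) used it to obtain finite sample bounds for estimating a mean.

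This paper combines that device with a quantitative form of the conditional Markov step. Both ideas come from the work just cited. The contribution is to show that together they reduce the theorem of Xu et al. (2024) to a single inequality, under weaker assumptions. Section 2 defines the estimator and states the theorem, Section 3 gives two examples, and Section 4 compares the proof with earlier arguments. The complete proof appears below in Supplementary Materials S1 and S2 and uses no result from the DML literature.

## 2. Methods

Let $P$ be the law of $\boldsymbol D=(Y,\boldsymbol X,\boldsymbol Z,\boldsymbol W)$. Here $Y$ is the outcome, $\boldsymbol X=(X_1,\boldsymbol X_2^T)^T$ contains the exposure of interest and the other true exposures, $\boldsymbol Z$ contains their surrogates, and $\boldsymbol W$ contains error-free covariates. The MS records $(Y,\boldsymbol Z,\boldsymbol W)$ for $N$ independent draws from $P$. The EVS is independent of the MS and records $(\boldsymbol X,\boldsymbol Z,\boldsymbol W)$ for $n$ further draws. The use of one law for both studies expresses transportability.

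Sections 2.1 and 2.2 restate the model and estimator of Xu et al. (2024), and Section 2.3 gives the assumptions and the theorem.

### 2.1. Double/debiased Machine Learning

The target is the coefficient $\beta_0$ in the partially linear model

$$E(Y\mid\boldsymbol X,\boldsymbol W)=X_1\beta_0+g^*(\boldsymbol X_2,\boldsymbol W).\tag{1}$$

DML partitions the MS, independently of the data, into a fixed number $K\ge2$ of folds $I_1,\dots,I_K$ of nearly equal size. For each $k$, the nuisance functions are fitted outside $I_k$ and a score equation is solved on $I_k$. The $K$ solutions are then averaged. Write $N_E=\min_k|I_k|$, so that $N_E/N$ is bounded away from zero.

### 2.2. Measurement Error Correction

The true calibration functions are

$$l_0=E(X_1\mid\boldsymbol Z,\boldsymbol W),\qquad \boldsymbol h_0=E(\boldsymbol X_2\mid\boldsymbol Z,\boldsymbol W).\tag{2}$$

Xu et al. (2024) make two standing assumptions besides transportability. The first is surrogacy: $Y$ and $\boldsymbol Z$ are independent given $(\boldsymbol X,\boldsymbol W)$. The second, their Eq. (8), is

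$$E\{g^*(\boldsymbol X_2,\boldsymbol W)\mid\boldsymbol Z,\boldsymbol W\}=g_0(\boldsymbol h_0,\boldsymbol W).\tag{3}$$

Both are maintained here. The calibrated regression models are

$$Y=l_0\beta_0+g_0(\boldsymbol h_0,\boldsymbol W)+\xi,\tag{4}$$

$$l_0=m_0(\boldsymbol h_0,\boldsymbol W)+\epsilon.\tag{5}$$

These are their Eq. (6) and (7) evaluated at the true nuisance functions. This is the version to which their Assumption 1 refers, since it treats $\xi$ and $\epsilon$ as functions of a single observation and measures estimation errors from $g_0(\boldsymbol h_0,\cdot)$ and $m_0(\boldsymbol h_0,\cdot)$.

The EVS provides estimates $\hat l$ and $\hat{\boldsymbol h}$, and hence predicted exposures $\hat X_{1,i}=\hat l(\boldsymbol Z_i,\boldsymbol W_i)$ and $\hat{\boldsymbol X}_{2,i}=\hat{\boldsymbol h}(\boldsymbol Z_i,\boldsymbol W_i)$. Using these predictions, $\hat g^{(k)}$ and $\hat m^{(k)}$ are fitted on the training sample $I_k^c$. The score on fold $k$ is

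$$S_k(\beta)=\frac1{|I_k|}\sum_{i\in I_k}\big\{\hat X_{1,i}-\hat m^{(k)}(\hat{\boldsymbol X}_{2,i},\boldsymbol W_i)\big\}\big\{Y_i-\hat X_{1,i}\beta-\hat g^{(k)}(\hat{\boldsymbol X}_{2,i},\boldsymbol W_i)\big\}.\tag{6}$$

This function is affine in $\beta$. When it is not constant, it has a unique zero $\hat\beta^{(k)}_{RC}$, which is the ratio displayed in Section 2.2 of Xu et al. (2024). The DML estimator with regression calibration is

$$\hat\beta_{RC}=\frac1K\sum_{k=1}^K\hat\beta_{RC}^{(k)}.$$

If some $S_k$ is constant, $\hat\beta_{RC}$ is called undefined and may be assigned any value.

### 2.3. Statistical Properties of $\hat\beta_{RC}$

Write $\|\cdot\|_r$ for the $L^r(P)$ norm, computed with any fitted functions held fixed. Let $c,C>0$ be constants, and let $\delta_n\ge n^{-1/2}$ and $\Delta_n>0$ tend to zero. The conditions of Xu et al. (2024) are as follows, with their labels.

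*Assumption 1.*

(a) Eq. (2), (4) and (5) hold.

(b) $n,N\to\infty$ and $n/N\to\lambda\in(0,1)$.

(c) $\|X_1\|_r$, $\|\xi\|_r$ and $\|\epsilon\|_r$ are at most $C$ for $r=2,4$.

(d) $J=E(l_0\epsilon)$ satisfies $|J|\ge c$.

(e) For each fold $k$, with probability at least $1-\Delta_n$, the three errors

$$\hat l-l_0,\qquad \hat g^{(k)}(\hat{\boldsymbol h},\cdot)-g_0(\boldsymbol h_0,\cdot),\qquad \hat m^{(k)}(\hat{\boldsymbol h},\cdot)-m_0(\boldsymbol h_0,\cdot)$$

all have $L^2(P)$ norm at most $\delta_n$ and $L^4(P)$ norm at most $C$.

At the true nuisance functions, the expected score is the line $\beta\mapsto(\beta_0-\beta)J$. Condition (d) keeps this line from being flat, and conditions (c) and (e) keep the sample score close to it.

Eq. (7) below is Theorem 1 of Xu et al. (2024). The remaining assertions come from the same proof, which is given in Supplementary Materials S2.

*Theorem 1.* Under Assumption 1, $\hat\beta_{RC}$ is consistent for $\beta_0$ and

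$$\hat\beta_{RC}-\beta_0=O_P\big(N^{-1/2}+\delta_n\big).\tag{7}$$

More precisely, put $\rho=2C^2N_E^{-1/2}+C(10+3|\beta_0|)\,\delta_n$. Whenever $\delta_n\le C$ and $0<t\le1$,

$$\Pr\big(\hat\beta_{RC}\text{ is undefined or }|\hat\beta_{RC}-\beta_0|\ge t\big)\le K\Big(\Delta_n+\frac{2\rho}{ct}\Big).\tag{8}$$

These conclusions remain valid if the three $L^4(P)$ bounds in (e) are deleted and (b) is weakened to $n,N\to\infty$.

The proof shows that, on the event in (e), $S_k(\beta)$ differs from $(\beta_0-\beta)J$ by at most $\rho$ in mean absolute value for $\beta$ near $\beta_0$. At $\beta_0-t$ and $\beta_0+t$, the line takes opposite values of size at least $ct$. Once $ct$ is large compared with $\rho$, the sample score must therefore change sign between these points with high probability.

## 3. Analytical Examples

The following examples show that the short argument loses nothing in the rate and covers cases excluded by Assumption 1. They are not used in the proof.

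### 3.1. Example Settings

Let $Z_1,Z_2,W,U_1,U_2,e$ be independent. Suppose that $Z_1=\pm1$ with equal probability, that $E(W^2)=1$ and $E(W^4)=\infty$, and that the other four variables are standard normal. Set

$$X_1=Z_1+U_1,\qquad X_2=Z_2+U_2,\qquad Y=X_1+e.$$

Surrogacy and Eq. (1)–(5) hold with $\beta_0=1$, $g^*=g_0=m_0=0$, $l_0=\epsilon=Z_1$, $h_0=Z_2$, and $\xi=U_1+e$. Since $E(X_1^4)=10$, $E(\xi^4)=12$, and $J=1$, conditions (c) and (d) hold with $C=2$ and $c=1$. Take sample sizes satisfying (b), folds of equal size, $\delta_n\le1$, $\hat h=h_0$, and $\hat g^{(k)}=\hat m^{(k)}=0$.

### 3.2. Example Results

First let $\hat l=(1+\delta_n)Z_1$. Then $|\hat l-l_0|=\delta_n$, so all of Assumption 1 holds. Solving $S_k(\beta)=0$ and averaging over the folds gives

$$\hat\beta_{RC}-\beta_0=\frac{\sqrt{2/N}\,G-\delta_n}{1+\delta_n},\qquad G=\frac1{\sqrt{2N}}\sum_{i=1}^N Z_{1,i}\xi_i,$$

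where $G$ is standard normal. The event $G\le-1$ has probability greater than $0.15$, and on it $|\hat\beta_{RC}-\beta_0|\ge(N^{-1/2}+\delta_n)/2$. Thus $O_P$ in Eq. (7) cannot be replaced by $o_P$, even when $g_0$ and $m_0$ are known.

Next let $\hat l=Z_1+\delta_nW$, a linear calibration with a small spurious coefficient on a heavy-tailed covariate. Then $\|\hat l-l_0\|_2=\delta_n$ but $\|\hat l-l_0\|_4=\infty$. The original condition (e) fails, while the last assertion of Theorem 1 still gives Eq. (7).

## 4. Discussion

The proof omits three steps of the usual DML analysis. First, it does not estimate or invert the slope of the score, because a change of sign already shows that the slope is nonzero and locates the zero. Second, it does not divide the nuisance error into an empirical process term and a bias term. The error is bounded once in $L^1$, so no variance involving a fitted function is computed, and no fourth moment of a fitted function is needed. Third, it uses neither Neyman orthogonality nor a Taylor expansion. The first example shows that these could not improve the rate under Assumption 1.

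The argument also covers the estimator that solves the pooled equation $\sum_k|I_k|S_k(\beta)=0$. On the event constructed in the proof, every $S_k$ has the sign of $J$ at $\beta_0-t$ and the opposite sign at $\beta_0+t$. The pooled score inherits these signs, so its zero satisfies Eq. (7) and (8).

Two limitations should be noted. Like the original theorem, Theorem 1 concerns the rate of convergence and does not establish the validity of confidence intervals. In addition, the supplement containing the proof of Xu et al. (2024) was not available to me, and I know of no other proof of their theorem. The comparisons above are therefore with their stated hypotheses and with the general arguments cited in Section 1, and not with the text of their proof.

## Supplementary Materials

### S1. Two Consequences of the Model

By surrogacy, $E(Y\mid\boldsymbol X,\boldsymbol Z,\boldsymbol W)$ equals the right side of Eq. (1). Conditioning on $(\boldsymbol Z,\boldsymbol W)$ and using Eq. (2)–(4) gives $E(\xi\mid\boldsymbol Z,\boldsymbol W)=0$. By Eq. (5), $\epsilon$ is a function of $(\boldsymbol Z,\boldsymbol W)$, and $\epsilon\xi$ is integrable by (c). Hence

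$$E(\epsilon\xi)=0,\qquad \|l_0\|_4\le\|X_1\|_4\le C,\tag{S.1}$$

where the second statement is Jensen's inequality applied to Eq. (2).

### S2. Proof of Theorem 1

Suppose $\delta_n\le C$, as holds for all large $n$, and fix a fold $k$. Condition on the partition, the EVS, the training sample $I_k^c$, and any randomization used in fitting. The fitted functions are then fixed, and the observations in $I_k$ are independent draws from $P$. Assume that the three $L^2(P)$ bounds in (e) hold. In the next two steps, expectations and probabilities are conditional.

**The score is close to a line.** For $|\beta-\beta_0|\le1$, define

$$u=Y-l_0\beta-g_0(\boldsymbol h_0,\boldsymbol W),\qquad \hat u=Y-\hat l\beta-\hat g^{(k)}(\hat{\boldsymbol h},\boldsymbol W),\qquad \hat\epsilon=\hat l-\hat m^{(k)}(\hat{\boldsymbol h},\boldsymbol W).$$

Since $u=\xi+(\beta_0-\beta)l_0$, Eq. (S.1) and (c) give $E(\epsilon u)=(\beta_0-\beta)J$ and $\|u\|_2\le\|u\|_4\le2C$. The triangle inequality gives

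$$\|\hat\epsilon-\epsilon\|_2\le2\delta_n,\qquad \|\hat\epsilon\|_2\le3C,\qquad \|\hat u-u\|_2\le(|\beta_0|+2)\delta_n.$$

Now $S_k(\beta)$ is the average over $I_k$ of

$$\hat\epsilon\hat u=\epsilon u+(\hat\epsilon-\epsilon)u+\hat\epsilon(\hat u-u).$$

The average of the first term has mean $(\beta_0-\beta)J$ and standard deviation at most $\|\epsilon u\|_2/\sqrt{N_E}$. The Cauchy–Schwarz inequality therefore yields

$$E\big|S_k(\beta)-(\beta_0-\beta)J\big|\le\frac{\|\epsilon\|_4\|u\|_4}{\sqrt{N_E}}+\|\hat\epsilon-\epsilon\|_2\|u\|_2+\|\hat\epsilon\|_2\|\hat u-u\|_2\le\rho.\tag{S.2}$$

**The score changes sign.** Let $0<t\le1$. By Eq. (S.2) at $\beta_0\pm t$ and Markov's inequality, with probability at least $1-2\rho/(ct)$,

$$|S_k(\beta_0-t)-tJ|<ct\qquad\text{and}\qquad|S_k(\beta_0+t)+tJ|<ct.$$

Because $|J|\ge c$, the values $S_k(\beta_0-t)$ and $S_k(\beta_0+t)$ are then nonzero, with the signs of $J$ and $-J$ respectively. The affine function $S_k$ thus has exactly one zero, and it lies in $(\beta_0-t,\beta_0+t)$.

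**Conclusion.** The bounds in (e) fail on a given fold with probability at most $\Delta_n$. Removing the conditioning and taking a union bound, all $K$ zeros lie in $(\beta_0-t,\beta_0+t)$ with probability at least $1-K\{\Delta_n+2\rho/(ct)\}$. Their average then lies there too, which proves Eq. (8).

For fixed $M>0$, the choice $t=M\rho$ is eventually admissible because $\rho\to0$. It gives

$$\limsup_{n,N\to\infty}\Pr\big(|\hat\beta_{RC}-\beta_0|\ge M\rho\big)\le\frac{2K}{cM}.$$

Since $M$ is arbitrary and $\rho=O(N^{-1/2}+\delta_n)$, Eq. (7) and consistency follow. Neither the $L^4(P)$ bounds in (e) nor the limit of $n/N$ was used. ∎

## References

Carroll, R. J., Ruppert, D., Stefanski, L. A., and Crainiceanu, C. M. (2006), *Measurement Error in Nonlinear Models: A Modern Perspective* (2nd ed.), Chapman and Hall/CRC.

Catoni, O. (2012), "Challenging the Empirical Mean and Empirical Variance: A Deviation Study," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 1148–1185.

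Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018), "Double/Debiased Machine Learning for Treatment and Structural Parameters," *The Econometrics Journal*, 21, C1–C68.

Chernozhukov, V., Escanciano, J. C., Ichimura, H., Newey, W. K., and Robins, J. M. (2022), "Locally Robust Semiparametric Estimation," *Econometrica*, 90, 1501–1535.

Chernozhukov, V., Newey, W. K., and Singh, R. (2023), "A Simple and General Debiased Machine Learning Theorem with Finite-Sample Guarantees," *Biometrika*, 110, 257–264.

Escanciano, J. C., and Gazzei, G. (2026), "Debiasing Functionals of Conditional Distributions," arXiv:2610.38529.

Huber, P. J. (1964), "Robust Estimation of a Location Parameter," *The Annals of Mathematical Statistics*, 35, 73–101.

Kennedy, E. H. (2022), "Semiparametric Doubly Robust Targeted Double Machine Learning: A Review," arXiv:2203.06469.

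Kim, G., and Song, S. (2026), "Double Machine Learning with Mismeasured High-Dimensional Controls," arXiv:2408.14671, version of November 2026.

Rosner, B., Spiegelman, D., and Willett, W. C. (1990), "Correction of Logistic Regression Relative Risk Estimates and Confidence Intervals for Measurement Error: The Case of Multiple Covariates Measured with Error," *American Journal of Epidemiology*, 132, 734–745.

Song, E., and Hong, S. (2026), "Correcting Bartlett Factor-Score Error for Latent Covariates in Partially Linear Double Machine Learning," arXiv:2610.24564.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge University Press.

Xu, G., Zhou, X., Wang, M., Zhang, B., Jiang, W., Laden, F., Suh, H. H., Szpiro, A. A., Spiegelman, D., and Wang, Z. (2024), "Causal Inference with Double/Debiased Machine Learning for Evaluating the Health Effects of Multiple Mismeasured Pollutants," arXiv:2410.07135.
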